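\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\m}[1]{\ensuremath{\mathbf{#1}^n}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\title{Tradeoff between decoding complexity and rate for exact message passing on symmetric channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
We study the number $\chi$ of operations per bit that exact message passing needs to reach bit error probability $P$ on a binary input symmetric memoryless channel, when the code may be chosen freely. For all rates in an explicit interval ending at capacity, we find the limit of $\log\chi/\log(1/P)$ as $P\rightarrow0$ in two models. If the decoder is a fixed circuit that never subtracts, no code on any graph has a better exponent than a convolutional code with the Viterbi algorithm. If the decoder combines messages bilinearly along a tree and may subtract, the optimal exponent is strictly smaller. It is attained by short convolutional blocks whose initial states are accumulated into one parity check. As the gap $\epsilon$ from capacity vanishes, the two exponents behave as $\frac{V}{2\epsilon}$ and $(6\sqrt2-8)\frac{V}{\epsilon}$, where $V$ is the channel dispersion. In both models $\chi\geq\exp\left(\Omega\left(\frac1\epsilon\log\frac1P\right)\right)$ once $P$ is below a fixed power of $\epsilon$. The bounds do not cover iterative decoding on graphs with cycles.
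\end{abstract}

\section{Introduction}
Khandekar and McEliece \cite{mceliece} asked how the \textit{per bit} cost of message passing grows as the gap $\epsilon$ from capacity closes. In \cite{grover}, Grover observed that success in decoding from a small neighborhood reveals local structure in the code, and that such structure costs rate. This gives a lower bound of order $\log\frac1\epsilon$. He also pointed out that an accumulator, or any other convolutional code, escapes his argument. Sahai and Grover \cite{sahai} later bounded the neighborhood size for arbitrary codes. Neither bound limits a decoder that sweeps along a trellis, since it sees the whole block at constant cost per bit.

For convolutional codes themselves the tradeoff is classical \cite{viterbi}\cite{forney74}. Above the cutoff rate, $\chi$ operations per bit of the Viterbi algorithm buy an error probability of $\chi^{-\rho+o(1)}$, where $E_0(\rho)=\rho R$ and $E_0$ is Gallager's function. But message passing is exact on every tree, and on every graph after clustering \cite{aji}, and Fourier transforms can speed up its nodes \cite{forney01}. Forney \cite{forney03} asked how much trees can save over trellises. For a given linear code, the saving in constraint complexity can be unbounded \cite{kashyap}, while for MDS and Reed--Muller codes there is none \cite{thangaraj}. These results compare realizations of one code. They leave open whether some other code, on some other graph, improves on $\chi^{-\rho}$.

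In this paper we answer that question for two classes of exact decoders, at all rates above an explicit rate $R_1$ smaller than capacity. Without subtraction, $\rho$ cannot be improved, whatever the code and the shape of the computation. With subtraction on a tree, the best error probability is $\chi^{-\rho^*+o(1)}$ for an explicit $\rho^*>\rho$. Both exponents are of order $\epsilon$. For these decoders, therefore, the logarithmic bound improves to one exponential in $\frac1\epsilon$ when the error probability is polynomially small in $\epsilon$, and accumulation gives no escape. Accumulation is, however, what attains $\rho^*$.

Our lower bounds show that a cheap exact decoder forces local structure of the kind considered in \cite{grover}, once some side information is given. They then use a local sphere-packing argument, as in \cite{viterbi}\cite{sahai}. Our construction steers error events away from their most dangerous length. Thommesen and Justesen \cite{thommesen} found a gain of this kind per \textit{state} for unit memory codes. By our lower bound no trellis can turn it into a gain per operation, but we show that a tree can.

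Section \ref{sec:notation} defines the decoders and the two exponents. Section \ref{sec:lower} derives the lower bounds (Theorem \ref{thm:lower}). Section \ref{sec:codes} builds codes that meet them (Theorem \ref{thm:exact}). Section \ref{sec:conclusions} discusses what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Definitions}
\label{sec:notation}
Information is measured in nats. A code is any set $\mathcal{C}\subseteq\{0,1\}^n$, linear or not, and its rate is $\frac1n\ln|\mathcal{C}|$. The input $\m{X}$ is uniform on $\mathcal{C}$, the output is $\m{Y}$, and $\X_A$ is the restriction of $\m{X}$ to a set $A$ of positions. We measure failure by
\[
\delta=\tfrac1nH(\m{X}|\m{Y}).
\]
If the code bits, or the information bits of any encoder, can be decoded with average error probability at most $P\leq\frac12$, then Fano's inequality gives $\delta\leq h(P)$, where $h$ is the binary entropy.

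The channel $W$ is binary input, symmetric and memoryless, with capacity $0<C<\ln2$. The BEC is allowed. Such a channel draws $p\in[0,\frac12]$ from a fixed law, flips its input with probability $p$, and outputs $p$ with the resulting bit. For $0\leq s\leq1$ put
\begin{align*}
f_s&=p^{1/(1+s)}+(1-p)^{1/(1+s)},\\
E_0(s)&=s\ln2-\ln\Ex f_s^{1+s},\\
D(s)&=E_0(s)-sE_0'(s).
\end{align*}
On $[0,1]$ the function $E_0$ is smooth, with $E_0'>0$, $E_0''<0$ and $E_0'(0)=C$ \cite{gallager}. The dispersion is $V=-E_0''(0)$. Since $D'(s)=-sE_0''(s)$,
\begin{equation}
\label{eq:orders}
D(s)=\Theta(s^2),\qquad C-E_0'(s)=\Theta(s).
\end{equation}
Define $r$ on $[0,D(1)]$ by $r(D(s))=E_0'(s)$. This is the inverse of the sphere-packing exponent. Its slope at $D(s)$ is $-1/s$, so it is decreasing and strictly convex.

It follows that $2r(\eta)-r(2\eta)$ decreases strictly from $C$ as $\eta$ goes from $0$ to $D(1)/2$. Call its final value $R_1$. For the BSC of capacity $\frac12$ bit, $R_1$ is about $0.33$ bit. Throughout the paper
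\[
R_1\leq R<C,\qquad \epsilon=C-R .
\]
Define $\eta$ and $\rho^*$ by
\begin{equation}
\label{eq:rhostar}
2r(\eta)-r(2\eta)=R,\qquad \rho^*=\frac{\eta}{r(\eta)-r(2\eta)}.
\end{equation}
The line $R-u/\rho^*$ is the secant of $r(u)$ through $u=\eta$ and $u=2\eta$. Hence
\begin{equation}
\label{eq:secant}
R-r(u)\geq u/\rho^*\qquad(\eta\leq u\leq2\eta),
\end{equation}
with equality exactly at the two ends. So $(R-r(u))/u$ has a maximum inside this interval, at a point that we write as $u=D(\rho)$. Setting the derivative to zero gives
\begin{equation}
\label{eq:tangent}
R-r(D(\rho))=D(\rho)/\rho,\quad\mbox{that is,}\quad E_0(\rho)=\rho R .
\end{equation}
Thus $\rho$ is the classical exponent, and $0<\rho<\rho^*\leq1$. Both are continuous in $R$. Since $\epsilon\leq C-r(\eta)$, \eqref{eq:orders} also gives $\eta=\Omega(\epsilon^2)$.

An exact decoder receives the likelihoods $z_{j,x}=W(Y_j|x)$ and evaluates
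\[
Z=\sum_{\mathbf{x}\in\mathcal{C}}\prod_{j=1}^nz_{j,x_j}.
\]
The two unnormalized posterior weights of any bit add up to $Z$. Conversely, these weights are $z_{j,x}\,\partial Z/\partial z_{j,x}$, and a reverse pass finds all of them at a constant multiple of the cost of $Z$ \cite{baur}. We write $\chi n$ for the number of operations and consider two models.

A \textit{subtraction-free decoder} is a circuit of two-input sum and product gates, fed by the $z_{j,x}$ and by positive constants. Its output must have the same monomials as $Z$, with any positive coefficients. This includes the junction tree algorithm on any graph, with any hidden variables. It also includes every circuit of max and sum gates that returns $\max_{\mathbf{x}\in\mathcal{C}}\sum_jz_{j,x_j}$ for all real inputs\footnote{Read max as sum and sum as product. Scaling the inputs shows that the exponent vectors of the resulting polynomial have the same convex hull as those of $Z$. The only integer points of a $0/1$ polytope are its vertices, so the monomials agree.}.

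A \textit{tree decoder} is a rooted binary tree whose leaves are the $n$ positions. Each node $v$ sends its parent a vector of $d_v$ real or complex numbers. The vector of leaf $j$ is a fixed linear function of $(z_{j,0},z_{j,1})$. The vector of an inner node is a fixed bilinear function of those of its children, and the root produces $Z$. The maps may be computed in any way, but each entry counts as at least one operation, so $\sum_vd_v\leq\chi n$. This includes Fourier transforms at nodes, decoding on a trellis of the dual code, and contraction of a tensor network for $Z$ in any order. The decoder is \textit{trellis-shaped} if every inner node has a leaf as a child.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds on the equivocation and on the decoding complexity}
\label{sec:lower}
Take a code of rate at least $R$ and a decoder of cost $\chi$. We will use the decoder to split the positions into short pieces that keep most of the entropy of $\m{X}$. Each piece is then a short code, whose equivocation cannot be too small.

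It helps to have $n$ large. A direct sum of copies of the code has the same rate and the same $\delta$. To decode it, multiply the two inputs of one position of each copy by the output of the previous copy; in a tree, use a deepest leaf. This preserves the type of the decoder and costs at most $\bar\chi=\chi+4$ per bit. We may therefore let $n\rightarrow\infty$ with $\bar\chi$ and $\delta$ fixed.

\subsection{Bound on $H(\m{X}|\m{Y})$ from short pieces}
Following \cite{haroutunian}, we compare $W$ with a worse test channel. Let $q$ be the probability of the noise bit that occurred, so $q$ is $p$ or $1-p$. The test channel $W_s$ is obtained by reweighting the joint law of $p$ and the noise bit by
\[
\mathcal{L}=\frac{f_s^{s}\,q^{-s/(1+s)}}{\Ex f_s^{1+s}}.
\]
It is symmetric, with crossover probability $p^{1/(1+s)}/f_s$ given $p$. Differentiating $E_0$ shows that its capacity is $E_0'(s)$ and that $\Ex[\mathcal{L}\ln\mathcal{L}]=D(s)$.

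Let $\varphi(t)=\ln\Ex\mathcal{L}^{1+t}$ for $0\leq t\leq\frac12$. Then $\varphi(0)=0$ and $\varphi'(0)=D(s)$, while $\varphi''(t)$ is the variance of $\ln\mathcal{L}$ under the law reweighted by $\mathcal{L}^{1+t}$. Up to an additive constant, $\ln\mathcal{L}$ lies in $[0,s\ln\frac2q]$. Also $\mathcal{L}\leq2q^{-1/2}$ and $\Ex\mathcal{L}^{1+t}\geq1$. Hence
\[
\varphi''(t)\leq 2^{3/2}s^2\,\Ex\big[q^{-3/4}\ln^2\tfrac2q\big]=O(s^2),
\]
because $q^{1/4}\ln^2\frac2q$ is bounded. By \eqref{eq:orders}, there is a constant $b$, depending only on the channel, such that
\begin{equation}
\label{eq:moment}
\varphi(t)\leq t(1+bt)D(s).
\end{equation}

Now send a word $U\in\{0,1\}^\ell$ with an arbitrary distribution, and call the output $\Y$. Let $\pi(U|\Y)$ be the posterior probability computed for $W$, and put $\psi=\min\{-\ln\pi(U|\Y),\ell\}$. The function $Q=\frac12(\pi+2^{-\ell})$ is a conditional distribution with $-\ln Q(U|\Y)\leq\psi+\ln2$. Cross-entropy is at least entropy, so under the test channel
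\[
\Ex_s\psi\geq H(U)-\ell E_0'(s)-\ln2 .
\]
For $0<t\leq\frac12$, H\"older's inequality and \eqref{eq:moment} give
\begin{align*}
(\Ex_s\psi)^{1+1/t}&\leq \Ex\big[\psi^{1+1/t}\big]\,e^{\ell\varphi(t)/t}\\
&\leq \ell^{1/t}H(U|\Y)\,e^{(1+bt)\ell D(s)} .
\end{align*}
Thus, whenever $\ell D(s)\leq E$,
\begin{multline}
\label{eq:short}
H(U|\Y)\geq \ell\,e^{-(1+bt)E}\\
\times\left(\frac{H(U)-\ell E_0'(s)-\ln2}{\ell}\right)_+^{1+1/t}.
\end{multline}

Suppose next that the positions are partitioned into nonempty pieces $A_i$ of lengths $\ell_i$, and that there are functions $S_i$ of $\m{X}$ with
\begin{equation}
\label{eq:split}
H(\m{X}|\m{Y})\geq\sum_iH(\X_{A_i}|\Y_{A_i},S_i).
\end{equation}
Choose $s_i$ with $\ell_iD(s_i)\leq E$, and define
\begin{equation}
\label{eq:gamma}
n\gamma=\sum_i\big(H(\X_{A_i}|S_i)-\ell_iE_0'(s_i)-\ln2\big).
\end{equation}
Apply \eqref{eq:short} to every piece and every value of $S_i$. Jensen's inequality with weights $\ell_i/n$ yields
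\begin{equation}
\label{eq:delta}
\delta\geq e^{-(1+bt)E}\,\gamma_+^{1+1/t}.
\end{equation}
If all $S_i$ equal one variable $S$, the partition may depend on $S$. The sums in \eqref{eq:split} and \eqref{eq:gamma} are then formed for each value of $S$ and averaged, and \eqref{eq:delta} follows in the same way.

\subsection{Pieces for a tree decoder}
\label{sec:tree}
We use the known fact that
\begin{equation}
\label{eq:rank}
I(U;U')\leq\ln d
\end{equation}
if the matrix of joint probabilities of $U$ and $U'$ has rank $d$. To see it, note that the conditional laws of $U'$ given $U$ span a space of dimension $d$. Choose $d$ of them whose determinant in this space has the largest modulus, as in \cite{awerbuch}. By Cramer's rule, every conditional law is a combination of these with coefficients in $[-1,1]$. It is therefore at most $d$ times their average, so its divergence from the average is at most $\ln d$. This proves \eqref{eq:rank}.

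Fix an integer $L\geq1$ and visit the nodes, children before parents. Whenever at least $L$ leaves below the current node are unassigned, make them a new piece. This gives pieces $A_1,\ldots,A_k$, created at nodes $v_1,\ldots,v_k$, with $L\leq\ell_i\leq2L$. Fewer than $L$ positions are left, and they form a last piece if there are any. In particular, $k\geq(n-L)/(2L)$.

Let $S_i$ consist of all input bits outside $A_i$. Then \eqref{eq:split} holds by the chain rule, since conditioning reduces entropy and the channel is memoryless.

Write the indicator of $\mathcal{C}$ as a matrix, with rows indexed by the bits below $v_i$ and columns by the other bits. The inputs below $v_i$ affect $Z$ only through the message of $v_i$, and $Z$ is linear in that message. The matrix therefore has rank at most $d_{v_i}$. Let $\X_{<i}$ and $\X_{>i}$ be the bits in the earlier and the later pieces. Every leaf below $v_i$ is in $A_i$ or in an earlier piece. So, given $\X_{<i}$, the joint law of $\X_{A_i}$ and $\X_{>i}$ is proportional to a submatrix. By \eqref{eq:rank} and the concavity of the logarithm,
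\begin{align*}
&\sum_iH(\X_{A_i}|S_i)\\
&\quad=\sum_i\big(H(\X_{A_i}|\X_{<i})-I(\X_{A_i};\X_{>i}|\X_{<i})\big)\\
&\quad\geq nR-\sum_{i=1}^k\ln d_{v_i}\;\geq\;nR-k\ln\frac{\bar\chi n}{k}.
\end{align*}

Put $E=2\eta L$. For $i\leq k$ choose $s_i$ with $D(s_i)=E/\ell_i$, which lies in $[\eta,2\eta]$. Then \eqref{eq:secant} gives $\ell_i(R-E_0'(s_i))\geq E/\rho^*$. For the last piece take $s_i=0$. We obtain
\[
n\gamma\geq k\left(\frac{E}{\rho^*}-\ln\frac{2\bar\chi n}{k}\right)-L-1 .
\]
If $E\geq\rho^*\ln(30L\bar\chi)$, the bracket is at least $\ln7.5-o(1)$ as $n\rightarrow\infty$. Since $\ln7.5>2$, for large $n$
\begin{equation}
\label{eq:treecase}
E\geq\rho^*\ln(30L\bar\chi)\quad\Longrightarrow\quad\gamma\geq1/L .
\end{equation}

In a trellis-shaped decoder the unassigned leaves grow one at a time, so $\ell_i=L$ for all $i\leq k$. We may then take $s_i=\rho$ and $E=D(\rho)L$, and use \eqref{eq:tangent} in place of \eqref{eq:secant}. This proves \eqref{eq:treecase} with $\rho$ in place of $\rho^*$.

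\subsection{Pieces for a subtraction-free decoder}
Here there is no fixed tree, and the pieces will depend on the codeword. We use parse trees, as in \cite{jerrum}. Delete the gates that do not feed the output. A \textit{parse tree} of a gate is obtained by unfolding the circuit below it, keeping one input of each sum gate and both inputs of each product gate.

Nothing can cancel, so the variables in a parse tree of the output spell a codeword, with one variable for each position. The subtree at a gate $g$ can be replaced by any other parse tree of $g$. Hence all parse trees of $g$ involve the same set $A(g)$ of positions. A gate with $A(g)\neq\emptyset$ occurs at most once in a parse tree of the output.

Fix one parse tree for each codeword, and visit its nodes from the leaves up. When more than $L$ positions below a product gate are unassigned, \textit{mark} the gate. Make two pieces, from the unassigned positions below each of its two inputs. The positions left at the end, if any, form one more piece. Every piece is nonempty and has length at most $L$. There are at most $n/L$ marks and $2n/L+1$ pieces.

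Let $S$ be the set of gates marked for $\m{X}$. It is a subset of size at most $n/L$ of at most $\bar\chi n$ gates, so
\begin{equation}
\label{eq:HS}
H(S)\leq\frac nL\ln(e\bar\chi L).
\end{equation}

Cut the parse tree at its marked gates. Each fragment starts at a gate $g$ that is the output or an input of a marked gate. It ends in constants, in the variables of its piece, and in some marked gates. Both inputs of a marked gate involve at least one position, so the nesting of the marked gates can be read from the inclusions among their sets. In particular, the marked gates ending the fragment are those $g'\in S$ for which $A(g')\subseteq A(g)$ is maximal, and the piece is the rest of $A(g)$.

Thus $S$ determines the pieces and the ends of every fragment. Fragments taken from different codewords with the same $S$ therefore fit together into a parse tree. If $\mathcal{R}_i$ is the support of $\X_{A_i}$ given $S$, this shows that $\prod_i\mathcal{R}_i\subseteq\mathcal{C}$. Consequently
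\begin{align*}
\frac1{\Pr(\m{X}|\m{Y})}&=\sum_{\mathbf{x}\in\mathcal{C}}\frac{W(\m{Y}|\mathbf{x})}{W(\m{Y}|\m{X})}\\
&\geq\prod_i\frac{\sum_{\mathbf{u}\in\mathcal{R}_i}W(\Y_{A_i}|\mathbf{u})}{W(\Y_{A_i}|\X_{A_i})}.
\end{align*}
The reciprocal of the $i$th factor is a conditional distribution on $\mathcal{R}_i$, evaluated at $\X_{A_i}$. Take logarithms and expectations. Cross-entropy is at least entropy, so \eqref{eq:split} holds with $S_i=S$. Note that we did not need the pieces to be independent given $S$.

By subadditivity, the entropies in \eqref{eq:gamma} add up to at least $H(\m{X}|S)\geq nR-H(S)$. Take $s_i=\rho$ and $E=D(\rho)L$. From \eqref{eq:tangent} and \eqref{eq:HS},
\[
n\gamma\geq\frac nL\left(\frac E\rho-\ln(4eL\bar\chi)\right)-\ln2 .
\]
Since $30>4e^2$, for large $n$
\begin{equation}
\label{eq:monocase}
E\geq\rho\ln(30L\bar\chi)\quad\Longrightarrow\quad\gamma\geq1/L .
\end{equation}

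\subsection{Dependence of the complexity on the gap from capacity}
Put $(\varrho,u)=(\rho^*,2\eta)$ for a general tree decoder, and $(\varrho,u)=(\rho,D(\rho))$ for a trellis-shaped or subtraction-free one. By \eqref{eq:delta}, \eqref{eq:treecase} and \eqref{eq:monocase}, for every integer $L\geq1$ and every $0<t\leq\frac12$, at least one of the following holds:
\begin{align}
\varrho\ln(30L\bar\chi)&>uL,\label{eq:alt1}\\
\ln(1/\delta)&\leq(1+bt)uL+(1+1/t)\ln L.\label{eq:alt2}
\end{align}

Suppose $\delta\leq e^{-\Lambda}$ with $\Lambda\geq3$. Let $w=\ln(\Lambda/\epsilon)\geq1$ and $t=\sqrt{w/\Lambda}$. Since $u\geq\eta=\Omega(\epsilon^2)$, we have $\ln(\Lambda/u)\leq b_1w$ for a constant $b_1$ of the channel. Set $b_2=b+2b_1+1$ and $B=2b_2+b_1+5$. We claim that $\varrho\ln\bar\chi\geq(1-Bt)\Lambda$.

This is trivial if $t\geq1/B$. Otherwise take $L=\lfloor(1-b_2t)\Lambda/u\rfloor$, which is at least $1$ because $u<1$. Using $w/t=t\Lambda$, the right side of \eqref{eq:alt2} is at most
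\[
\Lambda-(b_2-b)t\Lambda+2b_1t\Lambda<\Lambda .
\]
So \eqref{eq:alt2} fails and \eqref{eq:alt1} holds. As $\varrho\leq1$ and $1\leq w\leq t\Lambda$,
\[
\varrho\ln\bar\chi\geq(1-b_2t)\Lambda-1-\ln30-b_1w\geq(1-Bt)\Lambda .
\]
We have proved the following.

\begin{theorem}
\label{thm:lower}
For every binary input symmetric memoryless channel with $0<C<\ln2$ there is a constant $B$ with this property. Let $R_1\leq R=C-\epsilon<C$ and $\Lambda\geq3$. If a code of any length has rate at least $R$ and $\frac1nH(\m{X}|\m{Y})\leq e^{-\Lambda}$, then every tree decoder for it has
\[
\ln(\chi+4)\geq\frac1{\rho^*}\left(\Lambda-B\sqrt{\Lambda\ln(\Lambda/\epsilon)}\right).
\]
For subtraction-free decoders, and for trellis-shaped tree decoders, the same holds with $\rho$ in place of $\rho^*$.
\end{theorem}

To see the dependence on $\epsilon$, expand $E_0(s)=Cs-Vs^2/2+O(s^3)$. Then \eqref{eq:tangent} gives $\rho\sim2\epsilon/V$. Also $r(u)=C-\sqrt{2Vu}+O(u)$, so \eqref{eq:rhostar} gives $\epsilon\sim(2-\sqrt2)\sqrt{2V\eta}$ and $1/\rho^*\sim(\sqrt2-1)\sqrt{2V/\eta}$. Therefore, as $\epsilon\rightarrow0$,
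\begin{equation}
\label{eq:near}
\frac1\rho\sim\frac{V}{2\epsilon},\qquad\frac1{\rho^*}\sim(6\sqrt2-8)\frac V\epsilon .
\end{equation}
The bracket in Theorem \ref{thm:lower} is at least $\Lambda/2$ once $\Lambda$ is a large enough multiple of $\ln\frac1\epsilon$. Since $\delta\leq h(P)\leq2\sqrt P$, there is a constant $B'$ of the channel such that, in both models, bit error probability $P\leq\epsilon^{B'}$ requires
\begin{equation}
\chi\geq\exp\left(\Omega\left(\frac1\epsilon\ln\frac1P\right)\right).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Codes which meet the lower bounds}
\label{sec:codes}
Theorem \ref{thm:lower} gives two necessary conditions for a tree decoder to improve on the exponent $\rho$: it must subtract, and its tree must branch. We first recall why convolutional codes attain $\rho$, in a form that we can reuse. We then join several short ones at a single node.

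\subsection{Convolutional blocks}
Take integers $m$ and $e_1\leq\cdots\leq e_L$, with $1\leq e_1\leq m$ and $e_{j+1}-e_j\in\{0,1\}$. A \textit{block} has length $L$ and $K\leq e_L$ information bits. The \textit{window} of position $j$ consists of the information bits with index in $(e_j-m,e_j]$. Code bit $j$ is a linear combination of its window over $\mathbb{F}_2$. All coefficients are independent and uniform.

The \textit{span} of information bit $k$ is the set of positions whose window contains it. It is a nonempty interval. If it lies in $[a,a']$, then
\begin{equation}
\label{eq:span}
\begin{aligned}
k&\geq e_a&&\mbox{provided }k\geq e_1,\\
k&\leq e_{a'+1}-m&&\mbox{provided }a'<L.
\end{aligned}
\end{equation}

The block is processed from position $L$ down to position $1$. For each content $\omega$ of window $j$, with resulting code bit $x_j(\omega)$, let
\begin{equation}
\label{eq:recursion}
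\beta_j(\omega)=z_{j,x_j(\omega)}\sum_{\omega'}\beta_{j+1}(\omega').
\end{equation}
The sum is over the one or two contents of window $j+1$ that agree with $\omega$, and is omitted for $j=L$. This recursion is subtraction-free and trellis-shaped. It costs $O(2^m)$ operations per position.

By linearity and symmetry we may assume that the zero message is sent. Call a nonzero message \textit{dangerous} if its codeword is at least as likely as the zero word. Group the nonzero bits of a message into \textit{clusters}, the connected components under overlap of spans. The codewords of different clusters have disjoint supports, so their likelihood ratios multiply. Hence, if a dangerous message is split into groups of clusters, one of the groups is dangerous.

Consider messages whose nonzero bits have spans covering exactly a given set of $\ell$ positions. The codeword of each is uniform on that set and zero elsewhere. Take a family of such messages, chosen independently of the coefficients and the noise, with expected size $N$. Gallager's argument \cite{gallager} applies. Given the output, use the union bound and Markov's inequality on the likelihood ratio to the power $\frac1{1+s}$, and raise the result to the power $s\in(0,1]$. The probability that the family contains a dangerous message is then at most
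\begin{equation}
\label{eq:gallager}
N^s\Big(\Ex\big[(f_s/2)^sq^{-s/(1+s)}\big]\Big)^{\ell}=N^se^{-\ell E_0(s)} .
\end{equation}

For the usual convolutional code, take $L=m^2$, $e_j=\lceil Rj/\ln2\rceil$ and $K=e_L-m$. Every span ends before position $L$. By \eqref{eq:span}, a given interval of length $\ell$ is covered by $O(e^{R\ell}2^{-m})$ possible clusters. With $s=\rho$, \eqref{eq:gallager} is $O(2^{-\rho m})$ for every interval. So for some choice of coefficients, a dangerous message exists with probability $O(m^42^{-\rho m})$.

This bounds the block error probability. It also shows that the encoder is one-to-one for large $m$, since a nonzero message with zero codeword is always dangerous. The rate therefore tends to $R$. As $\chi=O(2^m)$, we recover the exponent $\rho$ of \cite{viterbi}\cite{forney74}.

\subsection{Accumulating the initial states of short blocks}
In a long convolutional code, error events of every length occur, including the worst one. We now use blocks shorter than that length, such that two blocks together are longer. Their rate profile is given by
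\[
g(x)=\max_{0<s\leq1}\frac{xE_0(s)-1}{s},\qquad x\geq0 .
\]
This function is convex and increasing, and $g(0)=-1$. By its definition, the bound \eqref{eq:gallager} is $O(e^{-E})$ for a suitable $s$ whenever
\begin{equation}
\label{eq:safe}
\ln N\leq E\,g(\ell/E)+O(1).
\end{equation}

For $x\geq1/D(1)$ the maximum is at $D(s)=1/x$, and $g(x)=x\,r(1/x)>0$. Put $\lambda=1/(2\eta)$ and $\nu=1/\rho^*$. The two cases of equality in \eqref{eq:secant} say that $g(x)=Rx-\nu$ at $x=\lambda$ and at $x=2\lambda$. By convexity,
\begin{equation}
\label{eq:outside}
g(x)\geq Rx-\nu\qquad\mbox{for }x\notin(\lambda,2\lambda).
\end{equation}
Let $\sigma$ be the slope of a supporting line of $g$ at $\lambda$. Then $0\leq\sigma\leq R<\ln2$. The slopes of $g$ are at most $\sigma$ to the left of $\lambda$ and at least $\sigma$ to the right.

Fix an integer $J\geq2$ and let $L\rightarrow\infty$. The implied constants below may depend on $J$. Put $E=L/\lambda$, $K=\lfloor RL/\ln2\rfloor$, and
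\[
e_j=\left\lfloor\frac{RL-E\,g\big((L-j+1)/E\big)}{\ln2}\right\rfloor,\quad m=e_1=\left\lfloor\frac{\nu E}{\ln2}\right\rfloor .
\]
The increments of $e_j$ are $0$ or $1$ because $\sigma<\ln2$. For large $L$ we have $m\leq K\leq e_L$, because $g(\lambda)>0>g(0)$.

Take $J$ independent blocks with these parameters, so that $n=JL$. The first $m$ information bits of block $i$ form its \textit{initial state} $\omega_i\in\mathbb{F}_2^m$. Draw independent uniform $m\times m$ binary matrices $M_1,\ldots,M_J$. The code consists of the codewords of the \textit{admissible} messages, which are those with
\begin{equation}
\label{eq:check}
M_1\omega_1+\cdots+M_J\omega_J=0 .
\end{equation}

The span of every initial bit contains position $1$. So in each block at most one cluster contains initial bits, and it covers a prefix of the block. Every other cluster is an admissible message by itself. In an admissible message, the clusters that contain initial bits together satisfy \eqref{eq:check}. It is therefore enough to check \eqref{eq:safe} for three kinds of message.

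\subsubsection{One cluster without initial bits, covering $[a,a']$ with $a'<L$}
Here $\ell=a'-a+1\leq L$. By \eqref{eq:span}, its nonzero bits lie among at most $e_{a'+1}-m-e_a+1$ bits. So
\[
\ln N\leq\sigma\ell-\nu E+O(1)\leq E\,g(\ell/E)+O(1),
\]
using $\sigma\leq R$ and \eqref{eq:outside}.

\subsubsection{One cluster without initial bits, covering $[a,L]$}
Now $\ell=L-a+1$, and at most $K-e_a+1$ bits are available. The definition of $e_a$ gives \eqref{eq:safe} directly.

\subsubsection{Clusters containing initial bits}
Suppose they cover $c$ whole blocks, and proper prefixes of other blocks with total length $yE$. Then $\ell/E=c\lambda+y$. A whole block has $K$ information bits. By \eqref{eq:span}, a proper prefix of length $a'$ contains the spans of at most $e_{a'+1}-m\leq\sigma a'/\ln2+1$ bits. Some initial state is nonzero, so each such message satisfies \eqref{eq:check} with probability $2^{-m}$, independently of the coefficients and the noise. Hence
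\[
\ln N\leq E\,(cR\lambda-\nu+\sigma y)+O(1).
\]
If $c\geq1$, then $c\lambda$ is outside $(\lambda,2\lambda)$, and \eqref{eq:outside} gives
\[
g(c\lambda+y)\geq g(c\lambda)+\sigma y\geq cR\lambda-\nu+\sigma y .
\]
If $c=0$, the supporting line at $\lambda$ gives
\[
g(y)\geq R\lambda-\nu+\sigma(y-\lambda)\geq\sigma y-\nu .
\]
In both cases \eqref{eq:safe} holds.

There are at most $JL^2+(L+1)^J$ sets of positions in the three cases. So for some choice of coefficients and matrices, a dangerous admissible message exists with probability $O(L^Je^{-E})$. As before, this bounds the block error probability and makes the encoder one-to-one on admissible messages. The code has dimension at least $JK-m\geq(J-1)K$, so its rate is at least $(1-\frac1J)R-o(1)$.

It remains to decode. Run \eqref{eq:recursion} on block $i$ to get $\beta^{(i)}_1$, a function of its initial state. For $\xi\in\mathbb{F}_2^m$ let
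\[
F_i(\xi)=\sum_{\omega}(-1)^{\xi\cdot M_i\omega}\,\beta^{(i)}_1(\omega).
\]
This is the Walsh--Hadamard transform of $\beta_1^{(i)}$ evaluated at $M_i^{\mathsf T}\xi$, so all its values take $O(m2^m)$ operations. Expanding the indicator of \eqref{eq:check} in characters, as in \cite{forney01}, gives
\[
Z=2^{-m}\sum_{\xi}\prod_{i=1}^JF_i(\xi).
\]
The transforms are linear and the entrywise products are bilinear, so this is a tree decoder. Since $m\leq L$, its cost is $\chi=O(2^m)=O(e^{E/\rho^*})$, while the error probability is at most $e^{-E+o(E)}$.

\subsection{The optimal complexity}
Both constructions lose a little rate. To reach rate $R$, apply them at a rate $R'\in(R,C)$, with $(1-\frac1J)R'>R$ in the second one. Then let $R'$ decrease to $R$, using the continuity of $\rho$ and $\rho^*$. The bitwise posterior decisions have bit error probability no larger than the block error probability bounded above. In the other direction, apply Theorem \ref{thm:lower} with $\Lambda=\ln(1/h(P))\sim\ln(1/P)$. The two bounds meet.

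\begin{theorem}
\label{thm:exact}
Fix a binary input symmetric memoryless channel with $0<C<\ln2$ and a rate $R_1\leq R<C$. Consider codes of any length with rate at least $R$ and bit error probability at most $P$. Let $\chi_+(P)$ be the infimum of the cost per bit of their subtraction-free decoders, and $\chi_{\rm tree}(P)$ that of their tree decoders. Then
\[
\lim_{P\rightarrow0}\frac{\ln\chi_+(P)}{\ln(1/P)}=\frac1\rho\;>\;\frac1{\rho^*}=\lim_{P\rightarrow0}\frac{\ln\chi_{\rm tree}(P)}{\ln(1/P)} .
\]
Both limits are attained by linear codes. They are unchanged if $P$ is the block error probability, and near capacity they behave as in \eqref{eq:near}.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussions and Conclusions}
\label{sec:conclusions}
In both models, a decoder of cost $\chi$ lets us cut the code into short pieces at a price of about $\ln\chi$ nats per cut. Cheap exact decoding thus implies local structure even when every decision depends on the whole block. Without subtraction, one cut separates all three sides of a product gate, and no piece need exceed the worst length. With subtraction we can only cut edges, and the lengths are controlled only up to a factor of two. This is why $\rho$ comes from a tangent to the sphere-packing curve and $\rho^*$ from a secant. The resulting gain is small: $\rho^*/\rho$ tends to $(4+3\sqrt2)/8\approx1.03$ at capacity. Theorem \ref{thm:exact} shows that it is attainable and that no tree decoder gains more.

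We have not determined the tradeoff for rates below $R_1$, or for a fixed error probability as $\epsilon\rightarrow0$. Circuits that subtract and follow no single tree are not covered. Neither are decoders that adapt their work to the received word, such as \cite{luo}. Finally, we have not improved the bound of \cite{grover} for iterative decoding on graphs with cycles. Such decoding does not compute $Z$, and it can approach capacity at fixed degrees \cite{kasai}.

\begin{thebibliography}{99}

\bibitem{mceliece}
A.~Khandekar and R.~J. McEliece.
\newblock On the complexity of reliable communication on the erasure channel.
\newblock In {\em IEEE International Symposium on Information Theory}, 2001.

\bibitem{grover}
P.~Grover.
\newblock Tradeoff between decoding complexity and rate for codes on graphs.
\newblock arXiv:cs/0702073, 2007.

\bibitem{sahai}
A.~Sahai and P.~Grover.
\newblock The price of certainty: ``waterslide curves'' and the gap to capacity.
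\newblock arXiv:0801.0352, 2008.

\bibitem{viterbi}
A.~J. Viterbi.
\newblock Error bounds for convolutional codes and an asymptotically optimum decoding algorithm.
\newblock {\em IEEE Transactions on Information Theory}, 13(2):260--269, 1967.

\bibitem{forney74}
G.~D. Forney, Jr.
\newblock Convolutional codes II. Maximum-likelihood decoding.
\newblock {\em Information and Control}, 25(3):222--266, 1974.

\bibitem{aji}
S.~M. Aji and R.~J. McEliece.
\newblock The generalized distributive law.
\newblock {\em IEEE Transactions on Information Theory}, 46(2):325--343, 2000.

\bibitem{forney01}
G.~D. Forney, Jr.
\newblock Codes on graphs: normal realizations.
\newblock {\em IEEE Transactions on Information Theory}, 47(2):520--548, 2001.

\bibitem{forney03}
G.~D. Forney, Jr.
\newblock Codes on graphs: constraint complexity of cycle-free realizations of linear codes.
\newblock {\em IEEE Transactions on Information Theory}, 49(7):1597--1610, 2003.

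\bibitem{kashyap}
N.~Kashyap.
\newblock On minimal tree realizations of linear codes.
\newblock {\em IEEE Transactions on Information Theory}, 55(8):3501--3519, 2009.

\bibitem{thangaraj}
N.~Kashyap and A.~Thangaraj.
\newblock The treewidth of MDS and Reed--Muller codes.
\newblock {\em IEEE Transactions on Information Theory}, 58(7):4837--4847, 2012.

\bibitem{thommesen}
C.~Thommesen and J.~Justesen.
\newblock Bounds on distances and error exponents of unit memory codes.
\newblock {\em IEEE Transactions on Information Theory}, 29(5):637--649, 1983.

\bibitem{gallager}
R.~G. Gallager.
\newblock {\em Information Theory and Reliable Communication}.
\newblock Wiley, 1968.

\bibitem{baur}
W.~Baur and V.~Strassen.
\newblock The complexity of partial derivatives.
\newblock {\em Theoretical Computer Science}, 22(3):317--330, 1983.

\bibitem{haroutunian}
E.~A. Haroutunian.
\newblock Bounds for the exponent of the probability of error for a semicontinuous memoryless channel.
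\newblock {\em Problemy Peredachi Informatsii}, 4(4):37--48, 1968.

\bibitem{awerbuch}
B.~Awerbuch and R.~Kleinberg.
\newblock Online linear optimization and adaptive routing.
\newblock {\em Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem{jerrum}
M.~Jerrum and M.~Snir.
\newblock Some exact complexity results for straight-line computations over semirings.
\newblock {\em Journal of the ACM}, 29(3):874--897, 1982.

\bibitem{luo}
J.~Luo.
\newblock On low complexity maximum likelihood decoding of convolutional codes.
\newblock arXiv:0711.3077, 2007.

\bibitem{kasai}
K.~Kasai.
\newblock Spatially coupled MacKay--Neal codes achieve capacity on BMS channels at fixed degrees.
\newblock arXiv:2609.15526, 2026.

\end{thebibliography}

\end{document}
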